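\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[2]{\|#1\|_{#2}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\sprod}[2]{\langle#1,#2\rangle_{1/2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\pv}{\mathrm{p.v.}\!}
\newcommand{\eps}{\varepsilon}

\title{A Rellich identity for the Sobolev--Slobodeckij norm\\
and Dirichlet boundary control in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonlocal operator $L$ generated by the double integral in the
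$H^{1/2}(\Gamma)$ norm of a closed plane curve $\Gamma$. From a pointwise identity of Rellich type we deduce
that $\norm{Lg}{L_p(\Gamma)}\simeq\norm{g'}{L_p(\Gamma)}$ for all $1<p<\infty$ on every chord-arc curve,
in particular on every Lipschitz curve. Moreover,
$\norm{g'}{L_2(\Gamma)}\le\frac{\sqrt3}{\pi}\norm{Lg}{L_2(\Gamma)}$ whatever the shape of such a curve,
and $g$ is Lipschitz continuous if $Lg$ is Dini continuous.
For the Dirichlet-to-Neumann map, the usual substitute for $L$, the $L_p$ estimate fails for each $p>2$ on some polygon.
We apply this to Dirichlet boundary control with the Slobodeckij norm itself in the cost functional.
On convex polygons, linear finite elements converge with order one in $H^1$, also under constant box
constraints, and with order two in $L_2$ if there are no constraints.
We also prove the corresponding reduced orders on nonconvex polygons.
\end{abstract}

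\section{Introduction}
This paper is concerned with the following Dirichlet boundary control problem.
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain with connected boundary $\Gamma$.
Given a desired state $u_d\in L_2(\Omega)$, a parameter $\lambda>0$, and constants
$-\infty\le a<b\le\infty$, find the control $g$ which minimizes
\begin{subequations}\label{eq:problem}
\begin{align}
  \frac12\norm{u-u_d}{L_2(\Omega)}^2+\frac\lambda2\norm{g}{H^{1/2}(\Gamma)}^2
\end{align}
subject to
\begin{align}
  -\Delta u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma,\qquad a\le g\le b\ \text{ a.e. on }\Gamma.
\end{align}
\end{subequations}
A source term in the state equation can be absorbed into $u_d$.
The cost of the control is measured in the Sobolev--Slobodeckij norm
\begin{align}\label{eq:norm}
  \norm{g}{H^{1/2}(\Gamma)}^2:=\norm{g}{L_2(\Gamma)}^2
  +\int_\Gamma\int_\Gamma\frac{|g(x)-g(y)|^2}{|x-y|^2}\,ds_x\,ds_y .
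\end{align}
This is the problem from which Karkulik~\cite{Kar} sets out.
Because the double integral is singular and nonlocal, the finite element literature works with substitutes.
One can relax the Dirichlet condition to a Robin condition~\cite{CMR}, or measure the control in
$L_2(\Gamma)$, cf.~\cite{MRV,PV}. The \textit{energy space approach} of~\cite{OPS,CGN} uses
the Dirichlet integral of the harmonic extension of $g$, and~\cite{Kar} uses its full $H^1(\Omega)$ norm.
For the last problem, a mixed method with errors $\OO(h)$ in $H^1(\Omega)$ and $\OO(h^2)$ in $L_2(\Omega)$
on convex polygons is given in~\cite{Kar}, while rates under control constraints are left open there.
Further results on the energy space approach include sharp estimates for the control~\cite{Win},
control constraints~\cite{GS}, and the dependence on $\lambda$, cf.~\cite{LLSY}.

Passing to an equivalent norm preserves well-posedness, but in general it changes the minimizer.
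The results just mentioned therefore do not apply to~\eqref{eq:problem}--\eqref{eq:norm}.
What is missing for this problem is a regularity theory. In the energy space approach, the optimality condition contains
the Dirichlet-to-Neumann map. The Rellich identity shows that this map controls the tangential derivative in
$L_2(\Gamma)$ on Lipschitz boundaries~\cite{JK81}. This extends to $L_p(\Gamma)$ for $1<p<2+\eps$,
cf.~\cite{DK}, and in general no further. In~\eqref{eq:problem}, its place is taken by
\begin{align}\label{eq:L}
  Lg(x)=\pv\int_\Gamma\frac{g(x)-g(y)}{|x-y|^2}\,ds_y .
\end{align}
In terms of arclength, $L$ is a half Laplacian whose kernel is multiplied by the squared ratio of arc to chord.
This coefficient is bounded, but a single corner prevents it from being continuous or of vanishing mean oscillation.
The general theory for bounded coefficients gives a small, unspecified gain in H\"older or Sobolev
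regularity~\cite{Kas,KMS}. The Calder\'on--Zygmund estimates of~\cite{MSY,Now} require H\"older continuous or VMO coefficients.
A related Riesz potential on polygons has been analyzed by the Mellin transform in~\cite{CHS}.
We are not aware of an earlier result that gives a full derivative for $L$ on Lipschitz curves.

We show that $L$ has a Rellich identity of its own. For smooth $\Gamma\subset\mathbb{C}$ and smooth real $g$ it reads
\begin{align}\label{eq:rellich:intro}
  3\norm{Lg}{L_2(\Gamma)}^2=\pi^2\norm{g'}{L_2(\Gamma)}^2
  +\int_\Gamma\int_\Gamma\int_\Gamma\bigl|g[x_1,x_2,x_3]\bigr|^2\,ds_{x_1}ds_{x_2}ds_{x_3},
\end{align}
where $g[x_1,x_2,x_3]$ is the second divided difference with complex nodes.
No transversal vector field is needed, and no term of indefinite sign appears.
More importantly, \eqref{eq:rellich:intro} is the integral of an identity that holds at each point of $\Gamma$.
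The pointwise identity yields $W^{1,p}$ estimates for \textit{all} $1<p<\infty$, as well as a Lipschitz estimate,
on every chord-arc curve. No smallness of the Lipschitz constant is required.
On rough curves, $L$ is thus better behaved than the Dirichlet-to-Neumann map.

The algebra behind~\eqref{eq:rellich:intro} is the symmetrization over three points which
Melnikov~\cite{Mel} found for the Cauchy kernel. Melnikov and Verdera~\cite{MV} used it, together with second divided
differences on the line, to bound the Cauchy integral from above. If~\eqref{eq:rellich:intro} is summed over
the two coordinate functions, it becomes an identity of Tolsa and Verdera~\cite{TV}, including the term with $\pi^2$.
Our contribution is the pointwise identity for an arbitrary function $g$, and its use to bound $L$ from below.

With this tool we prove that the optimal control of~\eqref{eq:problem} belongs to $H^1(\Gamma)$ on every
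domain as above, and that the optimal state belongs to $H^2(\Omega)$ on convex polygons, with or without constraints.
We then use the mixed formulation of~\cite{Kar} with the norm~\eqref{eq:norm}. We obtain the rates of~\cite{Kar}
for the original problem, and the $H^1(\Omega)$ rate also in the constrained case.
Our results are restricted to two space dimensions; Example~3 in Section~\ref{sec:ex} shows where the argument needs this.

\section{Problem statement and main results}
\subsection{Notation}
Let $\Gamma\subset\R^2$ be a Jordan curve of length $\ell$, parametrized by arclength through
$z:\T\to\Gamma$, where $\T:=\R/\ell\mathbb{Z}$. We write $|s-t|$ for the distance in $\T$.
The curve is \textit{chord-arc} with constant $M\ge1$ if
\begin{align}\label{eq:chordarc}
  M^{-1}|s-t|\le|z(s)-z(t)|\le|s-t|\quad\text{ for all }s,t\in\T.
\end{align}
Connected Lipschitz boundaries have this property. Functions on $\Gamma$ are real valued and are identified with
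functions on $\T$, and $g'$ is the derivative with respect to arclength.
The spaces $W^{1,p}(\Gamma)$ and $H^r(\Gamma)$ are the periodic Sobolev spaces on $\T$, also for $r>1$.
On $H^{1/2}(\Gamma)$ we use the norm~\eqref{eq:norm}, which is equivalent to the periodic one by~\eqref{eq:chordarc}.
With the $L_2$ scalar products $(\cdot,\cdot)_\Gamma$ and $(\cdot,\cdot)_\Omega$, we set
\begin{align}\label{eq:form}
  [g,v]:=\int_\T\int_\T\frac{(g(s)-g(t))(v(s)-v(t))}{|z(s)-z(t)|^2}\,ds\,dt,\qquad
  \sprod{g}{v}:=(g,v)_\Gamma+[g,v].
\end{align}
The weak form of~\eqref{eq:L} is the operator $L:H^{1/2}(\Gamma)\to H^{-1/2}(\Gamma)$ given by
$(Lg,v)_\Gamma:=\frac12[g,v]$.
The trace operator is $\gamma$, and $\Ee:H^{1/2}(\Gamma)\to H^1(\Omega)$ is the harmonic extension.

A \textit{polygon} has a connected Lipschitz boundary with vertices $z(s_j)$ and interior angles
$\omega_j\in(0,2\pi)\setminus\{\pi\}$. With $\omega:=\max_j\omega_j$, we call $\sigma$ \textit{admissible} if
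\begin{align*}
  \sigma=\frac12\ \text{ for a convex polygon},\qquad
  0<\sigma<\frac\pi\omega-\frac12\ \text{ for a nonconvex polygon}.
\end{align*}
In statements about the control problem, the constants hidden in $\lesssim$ may depend on $\Omega$, $\lambda$, $\sigma$, and
the shape regularity of the mesh.

\subsection{The continuous minimization problem}
Our principal result concerns the operator $L$ alone.

\begin{theorem}\label{thm:L}
  Let $\Gamma$ be a closed chord-arc curve with constant $M$, and let $g\in H^{1/2}(\Gamma)$.
  \begin{itemize}
  \item[(i)] For $1<p<\infty$, we have $Lg\in L_p(\Gamma)$ if and only if $g\in W^{1,p}(\Gamma)$. In this case
  \begin{align*}
    C^{-1}\norm{g'}{L_p(\Gamma)}\le\norm{Lg}{L_p(\Gamma)}\le C\norm{g'}{L_p(\Gamma)},
  \end{align*}
  where $C$ depends only on $p$ and $M$.
  \item[(ii)] If $Lg\in L_2(\Gamma)$, then, independently of $M$,
  \begin{align*}
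    \norm{g'}{L_2(\Gamma)}\le\frac{\sqrt3}{\pi}\norm{Lg}{L_2(\Gamma)}.
  \end{align*}
  \item[(iii)] If $f=Lg$ is Dini continuous, then $g$ is Lipschitz continuous and
  \begin{align*}
    \norm{g'}{L_\infty(\Gamma)}\le4M^2\sup_{s\in\T}\int_\T\frac{|f(s)-f(t)|}{|s-t|}\,dt.
  \end{align*}
  \end{itemize}
\end{theorem}

The range of $p$ in (i) cannot be enlarged: on a circle, $Lg$ is a multiple of the Hilbert transform of $g'$.

Problem~\eqref{eq:problem} is strictly convex and coercive, so it has a unique solution $g$ with state $u=\Ee g$.
The adjoint state $\varphi\in H^1_0(\Omega)$ is defined by $-\Delta\varphi=u_d-u$.
Its normal derivative belongs to $L_2(\Gamma)$, see Section~\ref{sec:var}.
Comparison with a constant control gives
\begin{align}\label{eq:stab}
  \norm{g}{H^{1/2}(\Gamma)}+\norm{u}{H^1(\Omega)}\lesssim
  \Dd:=\norm{u_d}{L_2(\Omega)}+\operatorname{dist}(0,[a,b]).
\end{align}

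\begin{theorem}\label{thm:reg}
  Let $\Omega\subset\R^2$ be a bounded Lipschitz domain with connected boundary, and let $g$ solve~\eqref{eq:problem}
  with constant, possibly infinite, bounds $a<b$.
  \begin{itemize}
  \item[(i)] We have $g\in H^1(\Gamma)$, $u\in H^{3/2}(\Omega)$, and
  \begin{align*}
    \norm{g'}{L_2(\Gamma)}\le\frac{\sqrt3}{2\pi\lambda}\norm{\partial_n\varphi}{L_2(\Gamma)}.
  \end{align*}
  If $\partial_n\varphi\in L_p(\Gamma)$ with $2\le p<\infty$, then $g\in W^{1,p}(\Gamma)$.
  For convex $\Omega$, this is the case for all such $p$.
  \item[(ii)] If $\Omega$ is a polygon and $\sigma$ is admissible, then
  \begin{align*}
    \norm{g}{H^{1+\sigma}(\Gamma)}+\norm{u}{H^{3/2+\sigma}(\Omega)}+\norm{\varphi}{H^{3/2+\sigma}(\Omega)}\lesssim\Dd.
  \end{align*}
  In particular, $u\in H^2(\Omega)$ on convex polygons.
  \end{itemize}
\end{theorem}

\subsection{Finite element discretization of the unconstrained problem}
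Let $\Omega$ be a polygon and $\Tt_h$ a conforming, shape regular triangulation with maximal element diameter $h$.
The continuous piecewise affine functions form the space $\Ss^1(\Tt_h)$, and
$\Ss^1_0(\Tt_h):=\Ss^1(\Tt_h)\cap H^1_0(\Omega)$.
As in~\cite{Kar}, harmonicity is imposed by a Lagrange multiplier.
For $a=-\infty$ and $b=\infty$, we seek $(u_h,\varphi_h)\in\Ss^1(\Tt_h)\times\Ss^1_0(\Tt_h)$ with
\begin{align}\label{eq:disc}
\begin{split}
  (u_h,v_h)_\Omega+\lambda\sprod{\gamma u_h}{\gamma v_h}+(\nabla\varphi_h,\nabla v_h)_\Omega&=(u_d,v_h)_\Omega,\\
  (\nabla u_h,\nabla\psi_h)_\Omega&=0
\end{split}
\end{align}
for all $(v_h,\psi_h)\in\Ss^1(\Tt_h)\times\Ss^1_0(\Tt_h)$.

\begin{theorem}\label{thm:unc}
  Let $\Omega$ be a polygon, $\sigma$ admissible, and $a=-\infty$, $b=\infty$.
  Then~\eqref{eq:disc} is uniquely solvable, and
  \begin{align*}
    \norm{u-u_h}{H^1(\Omega)}\lesssim h^{1/2+\sigma}\norm{u_d}{L_2(\Omega)},\qquad
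    \norm{u-u_h}{L_2(\Omega)}\lesssim h^{1+2\sigma}\norm{u_d}{L_2(\Omega)}.
  \end{align*}
  On convex polygons, these errors are $\OO(h)$ and $\OO(h^2)$.
\end{theorem}

\subsection{Finite element discretization of the constrained problem}
Let $\Ss^1_{\rm ad}(\Tt_h):=\{v_h\in\Ss^1(\Tt_h)\mid a\le\gamma v_h\le b\}$.
We now seek $(u_h,\varphi_h)\in\Ss^1_{\rm ad}(\Tt_h)\times\Ss^1_0(\Tt_h)$ with
\begin{align}\label{eq:disc:con}
\begin{split}
  (u_h-u_d,v_h-u_h)_\Omega+\lambda\sprod{\gamma u_h}{\gamma(v_h-u_h)}+(\nabla\varphi_h,\nabla(v_h-u_h))_\Omega&\ge0,\\
  (\nabla u_h,\nabla\psi_h)_\Omega&=0
\end{split}
\end{align}
for all $(v_h,\psi_h)\in\Ss^1_{\rm ad}(\Tt_h)\times\Ss^1_0(\Tt_h)$. For infinite bounds, this is~\eqref{eq:disc}.

\begin{theorem}\label{thm:con}
  Let $\Omega$ be a polygon, $\sigma$ admissible, and let $-\infty\le a<b\le\infty$ be constants.
  Then~\eqref{eq:disc:con} is uniquely solvable, and
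  \begin{align*}
    \norm{u-u_h}{H^1(\Omega)}+\norm{g-\gamma u_h}{H^{1/2}(\Gamma)}+\norm{\varphi-\varphi_h}{H^1(\Omega)}
    \lesssim h^{1/2+\sigma}\Dd.
  \end{align*}
  On convex polygons, the error is $\OO(h)$.
\end{theorem}

\begin{remark}
  Theorem~\ref{thm:con} requires no assumption on the regularity of $u$ or on the active set.
  We do not prove an improved $L_2(\Omega)$ rate under constraints.
  All integrals in~\eqref{eq:disc} and~\eqref{eq:disc:con} are assumed to be evaluated exactly.
  The double integral couples the boundary nodes only. On quasi-uniform meshes it therefore contributes $\OO(h^{-2})$
  matrix entries, which is the order of the number of triangles.
\end{remark}

\section{Analysis of the continuous problem}
\subsection{The Rellich identity}
In this subsection, $z:\T\to\R^m$ is any $C^\infty$ map such that, for some $\Lambda\ge1$,
\begin{align}\label{eq:bilip}
  \Lambda^{-1}|s-t|\le|z(s)-z(t)|\le\Lambda|s-t|.
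\end{align}
We allow $m>2$ and $|z'|\neq1$, since this will make rough curves easy to approximate.
The form $[\cdot,\cdot]$ and the operator $L$ are still defined through~\eqref{eq:form}.
For $g\in C^\infty(\T)$, put
\begin{align*}
  K(s,t):=\frac{g(s)-g(t)}{|z(s)-z(t)|^2},\qquad\text{so that}\qquad Lg(s)=\pv\int_\T K(s,t)\,dt,
\end{align*}
where the principal value converges uniformly in $s$.

Let $L_0$ and $[\cdot,\cdot]_0$ belong to the circle of length $\ell$. Their kernel is
\begin{align*}
  k_0(s-t):=\frac{(\pi/\ell)^2}{\sin^2(\pi(s-t)/\ell)},
\end{align*}
and $L_0$ multiplies the $k$-th Fourier coefficient by $2\pi^2|k|/\ell$.
We have $|z(s)-z(t)|^{-2}=c(s,t)k_0(s-t)$ with $c$ smooth and positive.
Taylor expansion of $c$ at $t=s$ shows that $L-c(s,s)L_0$ is the sum of a smooth multiple of the Hilbert transform,
a smooth multiplier, and an operator with smooth kernel. It is therefore bounded on every $H^r(\T)$.
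Hence $L$ preserves $C^\infty(\T)$, and a solution $g\in H^{1/2}(\T)$ of $Lg=f\in C^\infty(\T)$ is smooth.

\begin{lemma}\label{lem:three}
  For distinct $s,t,r\in\T$, the quantity
  \begin{align*}
    Q(s,t,r):=K(s,t)K(s,r)+K(t,s)K(t,r)+K(r,s)K(r,t)
  \end{align*}
  is nonnegative. More precisely, with $e_1=z(t)-z(r)$, $e_2=z(r)-z(s)$, and $e_3=z(s)-z(t)$,
  \begin{align*}
    Q(s,t,r)=\frac{|g(s)e_1+g(t)e_2+g(r)e_3|^2}{|e_1|^2|e_2|^2|e_3|^2}.
  \end{align*}
\end{lemma}
\begin{proof}
  Denote the three values of $g$ by $g_1,g_2,g_3$. The claim is that $|g_1e_1+g_2e_2+g_3e_3|^2$ equals
  \begin{align*}
    |e_1|^2(g_1-g_2)(g_1-g_3)+|e_2|^2(g_2-g_1)(g_2-g_3)+|e_3|^2(g_3-g_1)(g_3-g_2).
  \end{align*}
  In this sum, the coefficient of $g_1^2$ is $|e_1|^2$. The coefficient of $g_1g_2$ is $|e_3|^2-|e_1|^2-|e_2|^2$,
  which equals $2e_1\cdot e_2$ because $e_1+e_2+e_3=0$. The other coefficients follow by symmetry.
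\end{proof}

For plane curves, $Q$ is the squared modulus of the divided difference in~\eqref{eq:rellich:intro}.
We now integrate over two of the three variables. The derivative of $g$ appears when the two principal values
meet at the third point.

\begin{theorem}\label{thm:identity}
  Let $z$ be smooth and satisfy~\eqref{eq:bilip}. Let $g\in C^\infty(\T)$ and $f=Lg$. Then, for every $s\in\T$,
  \begin{align}\label{eq:pointwise}
    \frac{\pi^2g'(s)^2}{|z'(s)|^4}+f(s)^2+\int_\T\int_\T Q(s,t,r)\,dt\,dr
    =2\int_\T\frac{(g(s)-g(t))(f(s)-f(t))}{|z(s)-z(t)|^2}\,dt.
  \end{align}
  Consequently,
  \begin{align}\label{eq:rellich}
    \pi^2\int_\T\frac{(g')^2}{|z'|^4}\,ds+\int_{\T^3}Q\,ds\,dt\,dr=3\norm{Lg}{L_2(\T)}^2.
  \end{align}
\end{theorem}
\begin{proof}
  We may take $s=0$. Let $0<\eps<\ell/8$ and $T_\eps:=\{t\mid\eps<|t|\le\ell/2\}$, and put
  $f_\eps:=\int_{T_\eps}K(0,t)\,dt$, so that $f_\eps\to f(0)$ as $\eps\to0$.
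  Integrate the definition of $Q(0,t,r)$ over all $t,r\in T_\eps$ with $|t-r|>\delta$.
  The second and third terms contribute equally. We let $\delta\to0$, using monotone convergence for $Q$,
  the uniform convergence of the principal value, and the integrability of $K$ on $T_\eps\times(-\eps,\eps)$. This gives
  \begin{align}\label{eq:trunc}
    \int_{T_\eps}\int_{T_\eps}Q(0,t,r)\,dt\,dr=f_\eps^2+2\int_{T_\eps}K(t,0)f(t)\,dt-2X_\eps,
  \end{align}
  where
  \begin{align*}
    X_\eps:=\int_{T_\eps}\int_{-\eps}^{\eps}K(t,0)K(t,r)\,dr\,dt.
  \end{align*}
  Since $K$ is antisymmetric,
  \begin{align*}
    \int_{T_\eps}K(t,0)f(t)\,dt=\int_{T_\eps}K(0,t)(f(0)-f(t))\,dt-f(0)f_\eps,
  \end{align*}
  and the integrand on the right is bounded.

  In $X_\eps$, substitute $t=\eps x$ and $r=\eps y$. The new integrand $\eps^2K(\eps x,0)K(\eps x,\eps y)$ is bounded by
  $C|x|^{-1}|x-y|^{-1}$, which is integrable on $\{|x|>1,\ |y|<1\}$. Moreover,
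  \begin{align*}
    \eps K(\eps x,\eps y)\to\frac{g'(0)}{|z'(0)|^2(x-y)}.
  \end{align*}
  By dominated convergence, $X_\eps$ tends to $g'(0)^2|z'(0)|^{-4}$ times
  \begin{align*}
    \int_{|x|>1}\int_{-1}^1\frac{dy\,dx}{x(x-y)}=2\int_1^\infty\log\frac{x+1}{x-1}\,\frac{dx}{x}
    =4\sum_{k\ge0}\frac1{(2k+1)^2}=\frac{\pi^2}2.
  \end{align*}
  Letting $\eps\to0$ in~\eqref{eq:trunc} proves~\eqref{eq:pointwise}.
  The integral over $s$ of its right-hand side is $2[g,f]=4\norm{f}{L_2(\T)}^2$, which gives~\eqref{eq:rellich}.
\end{proof}

The right-hand side of~\eqref{eq:pointwise} equals $2f^2-2B(g,f)$, where
\begin{align*}
  B(g,f)(s):=\pv\int_\T\frac{g(s)-g(t)}{|z(s)-z(t)|^2}f(t)\,dt.
\end{align*}
To bound $B$, we use the following theorem of Coifman, David, and Meyer~\cite{CDM}, in the form it takes after standard
Calder\'on--Zygmund theory. \textit{If $A:\R\to\R^N$ is Lipschitz and $\Phi\in C_c^\infty(\R^N)$, then the operators
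\begin{align}\label{eq:cdm}
  f\mapsto\int_{|s-t|>\delta}\Phi\Bigl(\frac{A(s)-A(t)}{s-t}\Bigr)\frac{f(t)}{s-t}\,dt
\end{align}
are bounded on $L_q(\R)$ for $1<q<\infty$. The bound is uniform in $\delta>0$ and depends only on $q$, $\Phi$, and a
bound for $\norm{A'}{L_\infty(\R)}$.}
The step from Lipschitz functions $g$ to $g\in W^{1,p}$ is a classical argument for commutators,
cf.~\cite{Cal}, which we include.

\begin{lemma}\label{lem:bilinear}
  Let $z$ be smooth and satisfy~\eqref{eq:bilip}. Let $1<p_1,p_2<\infty$ and $1/p_0=1/p_1+1/p_2$. Then
  \begin{align*}
    \norm{B(g,f)}{L_{p_0}(\T)}\le C(p_1,p_2,\Lambda,m)\,\norm{g'}{L_{p_1}(\T)}\norm{f}{L_{p_2}(\T)}
    \quad\text{ for all }g,f\in C^\infty(\T).
  \end{align*}
\end{lemma}
\begin{proof}
  By scaling, let $\ell=1$, and regard $z$ as a periodic function on $\R$.
  Fix a smooth even function $\theta$ which equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$.
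  For $0<\eps<1$ and $s,t\in\R$, set
  \begin{align*}
    k(s,t):=\frac{\theta(s-t)-\theta((s-t)/\eps)}{|z(s)-z(t)|^2},\qquad
    B_\eps(g,f)(s):=\int_\R(g(s)-g(t))k(s,t)f(t)\,dt,
  \end{align*}
  with $k=0$ where the numerator vanishes. Uniformly in $\eps$, we have
  $|k|+|s-t||\partial_tk|\lesssim|s-t|^{-2}$.
  For smooth periodic $g$ and $f$, the difference $B(g,f)-\lim_{\eps\to0}B_\eps(g,f)$ is bounded pointwise by
  $C\norm{g'}{L_1(\T)}\norm{f}{L_1(\T)}$. On $[0,1]$, the function $B_\eps(g,f)$ depends only on the values of $g'$ and $f$
  in $[-1,2]$. By Fatou's lemma, it thus suffices to prove the estimate for $B_\eps$ on $\R$, uniformly in $\eps$,
  for bounded and compactly supported $g'$ and $f$.

  If $|g'|\le1$, then $B_\eps(g,\cdot)$ is a superposition, with bounded total weight, of operators~\eqref{eq:cdm}.
  Here $A=(g,z)$, and $\Phi(x,y)=x/|y|^2$ for $|x|\le1$ and $\Lambda^{-1}\le|y|\le\Lambda$. Hence
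  \begin{align}\label{eq:Blip}
    \norm{B_\eps(g,f)}{L_q(\R)}\lesssim\norm{g'}{L_\infty(\R)}\norm{f}{L_q(\R)},\qquad q:=2p_2.
  \end{align}
  Let $\mu>0$ and $\alpha_i:=\mu^{1/p_i}$. With the uncentered maximal operator $\Mm$, consider the bounded open set
  \begin{align*}
    U:=\{\Mm g'>\alpha_1\}\cup\{\Mm f>\alpha_2\}.
  \end{align*}
  Its components are intervals $I_j$ with midpoints $c_j$. Their endpoints are not in $U$, so the means of $|g'|$ and $|f|$
  over $I_j$ are at most $\alpha_1$ and $\alpha_2$.
  Let $g_0$ and $f_0$ agree with $g$ and $f$ outside $U$. On $I_j$, let $g_0$ be the affine interpolant of $g$ and $f_0$ the mean of $f$.
  Then $g_0$ has Lipschitz constant at most $\alpha_1$, $|f_0|\le\alpha_2$ a.e., and $|g-g_0|\le2\alpha_1|I_j|$ on $I_j$.
  For $s\notin\bigcup_j2I_j$ we obtain
  \begin{align*}
    |B_\eps(g-g_0,f)(s)|+|B_\eps(g_0,f-f_0)(s)|\lesssim\alpha_1\alpha_2\sum_j\frac{|I_j|^2}{|s-c_j|^2}.
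  \end{align*}
  For the first term we used $g(s)=g_0(s)$. For the second one we used that $f-f_0$ has mean zero on $I_j$ and that
  the $t$-derivative of $(g_0(s)-g_0(t))k(s,t)$ is $\OO(\alpha_1|s-t|^{-2})$.
  The integral of the sum over the complement of $\bigcup_j2I_j$ is at most $2|U|$.
  Since $\alpha_1\alpha_2=\mu^{1/p_0}$, Chebyshev's inequality and~\eqref{eq:Blip} for $B_\eps(g_0,f_0)$ give
  \begin{align*}
    \bigl|\{|B_\eps(g,f)|^{p_0}>\mu\}\bigr|\lesssim|U|+\alpha_2^{-q}\norm{f_0}{L_q(\R)}^q
    \lesssim|U|+\mu^{-2}\int_{\{|f|^{p_2}\le\mu\}}|f|^{2p_2}\,dt.
  \end{align*}
  We integrate over $\mu\in(0,\infty)$ and use the maximal theorem to find
  \begin{align*}
    \norm{B_\eps(g,f)}{L_{p_0}(\R)}^{p_0}\lesssim\norm{g'}{L_{p_1}(\R)}^{p_1}+\norm{f}{L_{p_2}(\R)}^{p_2}.
  \end{align*}
  The claim follows by normalizing both norms on the right to $1$.
\end{proof}

\subsection{The operator on chord-arc curves}
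\begin{proof}[Proof of Theorem~\ref{thm:L}]
  \textit{Step 1: Smooth approximation.}
  Mollifying $z$ may destroy the lower bound in~\eqref{eq:chordarc} at small scales. We restore it with two additional coordinates.
  Let $\varrho_n\ge0$ be a mollifier supported in $\{|s|\le\ell/(8Mn)\}$. For fixed $0<\eta\le1$, define $z_n:\T\to\R^4$ by
  \begin{align*}
    z_n(s):=\Bigl((\varrho_n*z)(s),\ \frac{\eta\ell}{2\pi n}\cos\frac{2\pi ns}\ell,\
    \frac{\eta\ell}{2\pi n}\sin\frac{2\pi ns}\ell\Bigr).
  \end{align*}
  If $|s-t|\le\ell/(2n)$, the last two coordinates give $|z_n(s)-z_n(t)|\ge2\eta|s-t|/\pi$.
  Otherwise the first two give $|z_n(s)-z_n(t)|\ge|s-t|/M-\ell/(4Mn)\ge|s-t|/(2M)$. Therefore
  \begin{align}\label{eq:zn}
    |z_n(s)-z_n(t)|\ge\frac{\eta}{2M}|s-t|,\qquad|z_n'|^2\le1+\eta^2,
  \end{align}
  and $z_n\to(z,0)$ uniformly. Let $L_n$ and $[\cdot,\cdot]_n$, $n\ge1$, belong to $z_n$.
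  The functions $|s-t|^2/|z_n(s)-z_n(t)|^2$ are uniformly bounded and converge pointwise off the diagonal. It follows that
  \begin{align}\label{eq:formconv}
    [g_n,v]_n\to[g_*,v]\quad\text{ if }g_n\rightharpoonup g_*\text{ in }H^{1/2}(\Gamma)\text{ and }v\in H^{1/2}(\Gamma).
  \end{align}

  \textit{Step 2: Upper bound in (i).}
  Take $\eta=1$ and $1/p+1/p'=1$. For smooth $g$ and $v$, antisymmetry of $K$ gives
  $(L_ng,v)_\Gamma=-\int_\T B(g,v)\,ds$, with $B$ formed from $z_n$. Lemma~\ref{lem:bilinear} and~\eqref{eq:formconv} yield
  \begin{align*}
    |[g,v]|\le C(p,M)\norm{g'}{L_p(\Gamma)}\norm{v}{L_{p'}(\Gamma)}.
  \end{align*}
  As $W^{1,p}(\Gamma)$ embeds into $H^{1/2}(\Gamma)$, this extends by density to all $g\in W^{1,p}(\Gamma)$.

  \textit{Step 3: Lower bounds.}
  Let $f=Lg\in L_p(\Gamma)$. Then $f$ has mean zero, and we may assume the same of $g$.
  Put $f_n:=\varrho_n*f$, and let $g_n\in C^\infty(\T)$ be the solution of $L_ng_n=f_n$ with mean zero.
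  Since $L_p(\Gamma)$ embeds into $H^{-1/2}(\Gamma)$, the sequence $g_n$ is bounded in $H^{1/2}(\Gamma)$.
  By~\eqref{eq:formconv} and uniqueness, $g_n\rightharpoonup g$.
  By weak lower semicontinuity, it remains to bound $g_n'$.

  For (i), take $\eta=1$. Then~\eqref{eq:pointwise}, $Q\ge0$, and~\eqref{eq:zn} imply the pointwise inequality
  \begin{align*}
    \frac{\pi^2}4(g_n')^2\le f_n^2+2|B(g_n,f_n)|.
  \end{align*}
  We take the $L_{p/2}$ quasi-norm and apply Lemma~\ref{lem:bilinear} with $p_1=p_2=p$:
  \begin{align*}
    \norm{g_n'}{L_p(\Gamma)}^2\le C(p,M)\bigl(\norm{f}{L_p(\Gamma)}^2+\norm{g_n'}{L_p(\Gamma)}\norm{f}{L_p(\Gamma)}\bigr).
  \end{align*}
  Young's inequality finishes the proof of (i).

  For (ii), the identity~\eqref{eq:rellich} gives
  $\pi\norm{g_n'}{L_2(\Gamma)}\le\sqrt3(1+\eta^2)\norm{f}{L_2(\Gamma)}$. Let first $n\to\infty$ and then $\eta\to0$.

  For (iii), denote the supremum in the statement by $\Theta$. It does not increase under mollification.
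  With $\eta=1$, \eqref{eq:pointwise} and~\eqref{eq:zn} give
  \begin{align*}
    \frac{\pi^2}4\norm{g_n'}{L_\infty(\Gamma)}^2\le8M^2\,\Theta\,\norm{g_n'}{L_\infty(\Gamma)},
  \end{align*}
  and the claim follows from $32/\pi^2<4$.
\end{proof}

\subsection{Variational formulation of the minimization problem}\label{sec:var}
We need three facts about Lipschitz domains, cf.~\cite{JK95}. The harmonic extension is bounded from $L_2(\Gamma)$ to $L_2(\Omega)$,
and from $H^1(\Gamma)$ to $H^{3/2}(\Omega)$. On convex domains, the solution of the homogeneous Dirichlet problem
with a right-hand side in $L_2(\Omega)$ lies in $H^2(\Omega)$, see~\cite{Gri}.
By the first fact and Green's formula, $F:=-\partial_n\varphi/\lambda$ satisfies
\begin{align}\label{eq:F}
  \lambda(F,v)_\Gamma=(u_d-u,\Ee v)_\Omega\quad\text{ for all }v\in H^{1/2}(\Gamma),\qquad
  \norm{F}{L_2(\Gamma)}\lesssim\Dd.
\end{align}
With $V_{\rm ad}:=\{v\in H^{1/2}(\Gamma)\mid a\le v\le b\}$, the optimal control $g\in V_{\rm ad}$ satisfies
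\begin{align}\label{eq:vi}
  \sprod{g}{v-g}\ge(F,v-g)_\Gamma\quad\text{ for all }v\in V_{\rm ad}.
\end{align}
The multiplier $\xi\in H^{-1/2}(\Gamma)$ of the constraints is defined by
\begin{align}\label{eq:xi}
  2Lg+g+\xi=F.
\end{align}

\begin{lemma}\label{lem:mult}
  We have $2\norm{Lg}{L_2(\Gamma)}\le\norm{F}{L_2(\Gamma)}$, and $\norm{Lg}{L_p(\Gamma)}\le\norm{F}{L_p(\Gamma)}$
  whenever $F\in L_p(\Gamma)$ with $2\le p<\infty$. Furthermore, $\xi\in L_2(\Gamma)$, $g\in H^1(\Gamma)$, and, almost everywhere,
  \begin{align}\label{eq:compl}
    \xi\,(g-c)\ge0\ \text{ for every real }c\in[a,b],\qquad\xi\,g'=0.
  \end{align}
\end{lemma}
\begin{proof}
  Let $P$ be the projection of $\R$ onto $[a,b]$ and $\beta_\delta(y):=y+(y-Py)/\delta$.
  The penalized equation $2Lg_\delta+\beta_\delta(g_\delta)=F$ has a unique solution in $H^{1/2}(\Gamma)$, and
  $g_\delta\rightharpoonup g$ as $\delta\to0$, cf.~\cite{GLT}.
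  By Theorem~\ref{thm:L}, $g_\delta\in H^1(\Gamma)$. The function
  $v:=|\beta_\delta(g_\delta)|^{p-2}\beta_\delta(g_\delta)\in H^1(\Gamma)$ is a nondecreasing function of $g_\delta$,
  so $[g_\delta,v]\ge0$. Testing with $v$ gives
  $\norm{\beta_\delta(g_\delta)}{L_p(\Gamma)}\le\norm{F}{L_p(\Gamma)}$, and hence
  $\norm{Lg_\delta}{L_p(\Gamma)}\le\norm{F}{L_p(\Gamma)}$.
  For $p=2$, the inequality $(Lg_\delta,\beta_\delta(g_\delta))_\Gamma\ge0$ gives
  $2\norm{Lg_\delta}{L_2(\Gamma)}\le\norm{F}{L_2(\Gamma)}$. These bounds pass to the limit.
  Thus $\xi\in L_2(\Gamma)$, and $g\in H^1(\Gamma)$ by Theorem~\ref{thm:L}.

  By~\eqref{eq:vi} and mollification, $(\xi,v-g)_\Gamma\le0$ for all $v\in L_2(\Gamma)$ with $a\le v\le b$.
  This proves the first part of~\eqref{eq:compl}, and shows that $\xi=0$ a.e. where $a<g<b$.
  On the level sets $\{g=a\}$ and $\{g=b\}$ we have $g'=0$ a.e.
\end{proof}

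\subsection{Regularity of the solution}
\begin{proof}[Proof of Theorem~\ref{thm:reg}(i)]
  The statements on $g$ follow from Lemma~\ref{lem:mult} and Theorem~\ref{thm:L}, and they imply $u=\Ee g\in H^{3/2}(\Omega)$.
  If $\Omega$ is convex, then $\gamma\nabla\varphi\in H^{1/2}(\Gamma)^2\subset L_p(\Gamma)^2$ for all $p<\infty$.
\end{proof}

For the rest of this section, $\Omega$ is a polygon whose shortest side has length $4d$.
When we work at a vertex, we shift it to $s_j=0$ and $z(0)=0$. On $J:=(-2d,2d)$ we then have
$z(s)=|s|\tau_\pm$ for $\pm s>0$, with linearly independent unit vectors $\tau_\pm$. We put
\begin{align*}
  D_j(s):=\frac{g(s)-g(0)}{|s|}
\end{align*}
and, for $0<\sigma\le1/2$,
\begin{align*}
  \tn{v}_\sigma^2:=\int_J\frac{v^2}{|s|^{2\sigma}}\,ds
  +\iint_{\substack{s,t\in J\\1/2<t/s<2}}\frac{|v(s)-v(t)|^2}{|s-t|^{1+2\sigma}}\,ds\,dt.
\end{align*}
This norm has three elementary properties:
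\begin{subequations}\label{eq:tn}
\begin{align}
  \norm{v}{H^\sigma(\Gamma)}&\lesssim\tn{v}_\sigma&&\text{if }\operatorname{supp}v\subset[-d,d],\label{eq:tn:a}\\
  \tn{\zeta v}_\sigma&\lesssim\tn{v}_\sigma&&\text{if }|\zeta|+|s||\zeta'|\lesssim1\text{ on }J\setminus\{0\},\label{eq:tn:b}\\
  \tn{v}_\sigma^2&\lesssim\int_J\frac{v^2+s^2(v')^2}{|s|^{2\sigma}}\,ds&&\text{if }v\in H^1_{\rm loc}(J\setminus\{0\}).\label{eq:tn:c}
\end{align}
\end{subequations}
The first holds because the omitted pairs satisfy $|s-t|\gtrsim|s|+|t|$.
The second follows from $|\zeta(s)-\zeta(t)|\lesssim|s-t|/|s|$ for $1/2<t/s<2$.
The third follows from $|v(s)-v(t)|^2\le(t-s)\int_s^t(v')^2$ for $s<t$ and Fubini's theorem.

The next lemma compares $L$ with the operator $L_0$ of the circle.

\begin{lemma}\label{lem:R}
  For $g\in H^1(\Gamma)$ and $0<\sigma\le1/2$,
  \begin{align*}
    \norm{(L-L_0)g}{H^\sigma(\Gamma)}\lesssim\norm{g'}{L_2(\Gamma)}+\sum_j\tn{D_j}_\sigma.
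  \end{align*}
\end{lemma}
\begin{proof}
  Let $\chi\in C_c^\infty(-d,d)$ equal $1$ near $0$. In the coordinates of the $j$-th vertex, set
  \begin{align*}
    \kappa_j(s,t):=\chi(s)\chi(t)\Bigl(\frac1{|z(s)-z(t)|^2}-\frac1{|s-t|^2}\Bigr).
  \end{align*}
  The bracket vanishes for $st>0$. For $st<0$ it equals
  \begin{align*}
    \frac{2|s||t|(1+\cos\omega_j)}{(s^2+t^2-2|s||t|\cos\omega_j)(|s|+|t|)^2}.
  \end{align*}
  Hence, for $s\ne0$,
  \begin{align}\label{eq:kappa}
    |\kappa_j|+|s||\partial_s\kappa_j|\lesssim\frac{|s||t|}{(|s|+|t|)^4}.
  \end{align}
  The remainder $\kappa_*:=|z(s)-z(t)|^{-2}-k_0(s-t)-\sum_j\kappa_j$ is Lipschitz on $\T\times\T$,
  because it coincides with the smooth function $|s-t|^{-2}-k_0(s-t)$ near the diagonal.
  As $g$ is H\"older continuous, Fubini's theorem shows that
  \begin{align*}
    (L-L_0)g(s)=\int_\T(g(s)-g(t))\Bigl(\kappa_*+\sum_j\kappa_j\Bigr)(s,t)\,dt.
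  \end{align*}
  The contribution of $\kappa_*$ is bounded in $H^1(\Gamma)$ by $C\norm{g'}{L_2(\Gamma)}$.
  The contribution of $\kappa_j$ is supported in $[-d,d]$ and equals $\zeta D_j-N$, where
  \begin{align*}
    \zeta(s):=|s|\int_J\kappa_j(s,t)\,dt,\qquad N(s):=\int_J\kappa_j(s,t)\,|t|D_j(t)\,dt.
  \end{align*}
  By~\eqref{eq:kappa}, we have $|\zeta|+|s||\zeta'|\lesssim1$ and
  \begin{align*}
    |N(s)|+|s||N'(s)|\lesssim\int_J\frac{|s/t|}{(1+|s/t|)^4}\,|D_j(t)|\,\frac{dt}{|t|}.
  \end{align*}
  The function $x^{3/2-\sigma}(1+x)^{-4}$ is integrable on $(0,\infty)$ with respect to $dx/x$.
  Young's inequality for multiplicative convolutions therefore gives
  \begin{align*}
    \int_J\frac{N^2+s^2(N')^2}{|s|^{2\sigma}}\,ds\lesssim\int_J\frac{D_j^2}{|t|^{2\sigma}}\,dt.
  \end{align*}
  The claim now follows from~\eqref{eq:tn}.
\end{proof}

For $\sigma<1/2$, Theorem~\ref{thm:L} will control $\tn{D_j}_\sigma$.
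For $\sigma=1/2$, we return to the algebra of Lemma~\ref{lem:three} and place one of the three points just above the vertex.

\begin{lemma}\label{lem:corner}
  At each vertex, the optimal control satisfies
  \begin{align*}
    \tn{D_j}_{1/2}^2\lesssim\int_\T\frac{F(s)^2}{|s-s_j|}\,ds.
  \end{align*}
\end{lemma}
\begin{proof}
  For $0<\eps<d$, define
  \begin{align*}
    y(s):=(z(s),\eps)\in\R^3,\qquad w:=|y|^{-2},\qquad
    c_\eps:=\frac{(g,w)_\Gamma}{(1,w)_\Gamma},\qquad G:=g-c_\eps,\qquad q:=Gwy.
  \end{align*}
  Then $c_\eps\in[a,b]$, $(G,w)_\Gamma=0$, and $|q|^2=G^2w$.
  From $2y(s)\cdot y(t)=1/w(s)+1/w(t)-|z(s)-z(t)|^2$ we get
  \begin{align*}
    |q(s)-q(t)|^2=(G(s)-G(t))\bigl((Gw)(s)-(Gw)(t)\bigr)+(Gw)(s)\,(Gw)(t)\,|z(s)-z(t)|^2.
  \end{align*}
  We divide by $|z(s)-z(t)|^2$ and integrate. The last term gives $(G,w)_\Gamma^2=0$. Hence, by~\eqref{eq:xi},
  \begin{align*}
    [q,q]=[g,Gw]=(F,Gw)_\Gamma-(g,Gw)_\Gamma-(\xi,Gw)_\Gamma,
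  \end{align*}
  where $[q,q]$ is summed over the components. Here $(g,Gw)_\Gamma=(G,Gw)_\Gamma\ge0$, and $\xi G\ge0$ by~\eqref{eq:compl}. Thus
  \begin{align}\label{eq:q:upper}
    [q,q]\le\Bigl(\int_\T\frac{F^2}{|y|}\,ds\Bigr)^{1/2}\Bigl(\int_\T\frac{|q|^2}{|y|}\,ds\Bigr)^{1/2}.
  \end{align}

  Next, we show that, uniformly in $\eps$,
  \begin{align}\label{eq:q:lower}
    \int_\T\frac{|q|^2}{|y|}\,ds\lesssim[q,q].
  \end{align}
  Let $0<s<d$, $\rho:=|y(s)|$, and $-2\rho\le t\le-\rho$. As $2\rho<4d$, the point $z(t)$ lies on the neighboring side.
  We have $y(s)/\rho=(\alpha_1\tau_+,\alpha_2)$ and $y(t)/\rho=(\alpha_3\tau_-,\alpha_2)$ with
  $\alpha_1^2+\alpha_2^2=1$ and $1\le\alpha_3\le2$. Two such vectors are never parallel, since $\tau_+$ and $\tau_-$ are linearly independent.
  By compactness, the angle between the lines they span is bounded from below.
  Since $q$ is a scalar multiple of $y$, it follows that $|q(s)-q(t)|\gtrsim|q(s)|$. Moreover, $|z(s)-z(t)|\le3\rho$.
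  Integration in $t$ and $s$ bounds the part of the integral in~\eqref{eq:q:lower} over $(0,d)$, and $(-d,0)$ is treated alike.
  For $|s|\ge d$ we have $|y(s)|\simeq1$, and we average
  $|q(s)|^2\le2|q(s)-q(t)|^2+2|q(t)|^2$ over $t\in(0,d)$. This proves~\eqref{eq:q:lower}.

  Combining~\eqref{eq:q:upper} and~\eqref{eq:q:lower} with $|y(s)|\gtrsim|s|$, we arrive at
  \begin{align*}
    [q,q]+\int_\T\frac{|q|^2}{|y|}\,ds\lesssim\int_\T\frac{F^2}{|s|}\,ds.
  \end{align*}
  As $\eps\to0$, the probability density $w/(1,w)_\Gamma$ concentrates at $0$. Since $g$ is continuous, $c_\eps\to g(0)$.
  Therefore $q(s)\to D_j(s)(\tau_\pm,0)$ for $s\in J$ with $\pm s>0$, and Fatou's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}(ii)]
  We use the shift theorem on polygons~\cite{Gri,Dau}: for admissible $\sigma$, the solution of the Dirichlet problem with
  a right-hand side in $L_2(\Omega)$, and with continuous boundary data that are in $H^{1+\sigma}$ on each side,
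  belongs to $H^{3/2+\sigma}(\Omega)$ and depends continuously on these data.
  This gives the bound for $\varphi$, and reduces the bound for $u$ to the one for $g$. We first show that
  \begin{align}\label{eq:FD}
    \norm{F}{H^\sigma(\Gamma)}+\sum_j\tn{D_j}_\sigma\lesssim\Dd.
  \end{align}

  Let $\Omega$ be convex. Then $Fn=-\gamma\nabla\varphi/\lambda$ is bounded in $H^{1/2}(\Gamma)^2$ by $C\Dd$.
  For $s$ and $t$ on the two sides that meet at a vertex, $|(Fn)(s)-(Fn)(t)|\ge|\sin\omega_j||F(s)|$.
  Integration over the pairs with $|s|<d$ and $|s|<|t|<2|s|$ shows that $\int_\T F^2|s-s_j|^{-1}ds\lesssim\Dd^2$.
  As $n$ is constant on each side, this bound and~\eqref{eq:tn} give $\norm{F}{H^{1/2}(\Gamma)}\lesssim\Dd$.
  Lemma~\ref{lem:corner} completes~\eqref{eq:FD}.

  Let $\Omega$ be nonconvex, and choose an admissible $\sigma'>\sigma$.
  Then $\gamma\nabla\varphi\in H^{\sigma'}(\Gamma)^2$. Step functions are multipliers of this space because $\sigma'<1/2$.
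  Hence $F\in H^{\sigma'}(\Gamma)\subset L_p(\Gamma)$, where $1/p=1/2-\sigma'$.
  Lemma~\ref{lem:mult}, Theorem~\ref{thm:L}, and Hardy's inequality give
  $\norm{g'}{L_p(\Gamma)}+\norm{D_j}{L_p(J)}\lesssim\Dd$.
  Since $|s||D_j'|\le|g'|+|D_j|$, we conclude from~\eqref{eq:tn:c} and H\"older's inequality that
  \begin{align*}
    \tn{D_j}_\sigma^2\lesssim\Dd^2\Bigl(\int_J|s|^{-\sigma/\sigma'}ds\Bigr)^{2\sigma'}\lesssim\Dd^2.
  \end{align*}
  This proves~\eqref{eq:FD} in both cases.

  By Lemma~\ref{lem:R}, the function $F_0:=F-2(L-L_0)g$ satisfies $\norm{F_0}{H^\sigma(\Gamma)}\lesssim\Dd$.
  The inequality~\eqref{eq:vi} becomes
  \begin{align*}
    (g,v-g)_\Gamma+[g,v-g]_0\ge(F_0,v-g)_\Gamma\quad\text{ for all }v\in V_{\rm ad}.
  \end{align*}
  The bilinear form and the set $V_{\rm ad}$ are now invariant under translations of $\T$.
  The Lipschitz dependence of the solution on the right-hand side gives
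  \begin{align*}
    \norm{g(\cdot+r)-g}{H^{1/2}(\Gamma)}\lesssim\norm{F_0(\cdot+r)-F_0}{H^{-1/2}(\Gamma)}\quad\text{ for all }r\in\R.
  \end{align*}
  If $\sigma=1/2$, we divide by $|r|$ and let $r\to0$. If $\sigma<1/2$, we square, integrate against $|r|^{-2-2\sigma}dr$,
  and use Fourier series together with $\int_\R|e^{ikr}-1|^2|r|^{-2-2\sigma}dr=C_\sigma|k|^{1+2\sigma}$.
  In both cases, \eqref{eq:stab} and $\xi=F_0-g-2L_0g$ lead to
  \begin{align}\label{eq:gxi}
    \norm{g}{H^{1+\sigma}(\Gamma)}+\norm{\xi}{H^\sigma(\Gamma)}\lesssim\Dd,
  \end{align}
  which completes the proof.
\end{proof}

\section{Analysis of the discrete problem}
For $v_h\in\gamma\Ss^1(\Tt_h)$, let $\Ee_hv_h\in\Ss^1(\Tt_h)$ be the discrete harmonic extension. It has trace $v_h$
and satisfies $(\nabla\Ee_hv_h,\nabla\psi_h)_\Omega=0$ for all $\psi_h\in\Ss^1_0(\Tt_h)$.
Comparison with the Scott--Zhang interpolant~\cite{SZ} of $\Ee v_h$ shows that
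\begin{align}\label{eq:Eh}
  \norm{\Ee_hv_h}{H^1(\Omega)}\lesssim\norm{v_h}{H^{1/2}(\Gamma)}.
\end{align}
We denote by $I_h$ the nodal interpolation on $\Gamma$. It preserves the bounds $a$ and $b$.

\subsection{A priori analysis}
We first collect the approximation errors. The estimate of the term with $\xi$ is a short form of the argument of
Drouet and Hild~\cite{DH} for the Signorini problem. It makes the constrained approximation in negative norms,
discussed in~\cite[Remark~5]{Kar}, unnecessary here.

\begin{lemma}\label{lem:approx}
  Under the assumptions of Theorem~\ref{thm:con},
  \begin{align*}
    \norm{g-I_hg}{H^{1/2}(\Gamma)}+\norm{u-\Ee_hI_hg}{H^1(\Omega)}
    +\inf_{\psi_h\in\Ss^1_0(\Tt_h)}\norm{\varphi-\psi_h}{H^1(\Omega)}&\lesssim h^{1/2+\sigma}\Dd,\\
    |(\xi,g-I_hg)_\Gamma|&\lesssim h^{1+2\sigma}\Dd^2.
  \end{align*}
\end{lemma}
\begin{proof}
  By~\eqref{eq:gxi}, the error $g-I_hg$ is $\OO(h^{1+\sigma}\Dd)$ in $L_2(\Gamma)$ and $\OO(h^\sigma\Dd)$ in $H^1(\Gamma)$.
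  Interpolation bounds the first term. The third term is bounded by Theorem~\ref{thm:reg}(ii).
  For the second term, cf.~\cite[Lemma~10]{Kar}, let $w_h\in\Ss^1(\Tt_h)$. The gradient of $u-\Ee_h\gamma w_h$ is orthogonal to that of
  $w_h-\Ee_h\gamma w_h\in\Ss^1_0(\Tt_h)$. Hence
  $\norm{\nabla(u-\Ee_h\gamma w_h)}{L_2(\Omega)}\le\norm{\nabla(u-w_h)}{L_2(\Omega)}$.
  The trace theorem and~\eqref{eq:Eh} then give
  \begin{align*}
    \norm{u-\Ee_hI_hg}{H^1(\Omega)}\lesssim\norm{u-w_h}{H^1(\Omega)}+\norm{g-I_hg}{H^{1/2}(\Gamma)},
  \end{align*}
  and Theorem~\ref{thm:reg}(ii) applies again.

  Let $E$ be a boundary edge of $\Tt_h$. On $E$ we have $|g-I_hg|\le\norm{g'}{L_1(E)}$.
  By~\eqref{eq:compl}, for almost every pair $(s,t)$ with $\xi(s)g'(t)\neq0$ we have $g'(s)=0$ and $\xi(t)=0$. Therefore
  \begin{align*}
    \int_E|\xi||g-I_hg|\,ds&\le\int_E\int_E|\xi(s)||g'(t)|\,ds\,dt
    \le\int_E\int_E|\xi(s)-\xi(t)||g'(s)-g'(t)|\,ds\,dt\\
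    &\le h^{1+2\sigma}|\xi|_{H^\sigma(E)}|g'|_{H^\sigma(E)},
  \end{align*}
  with the Slobodeckij seminorms on $E$. We sum over $E$ and use~\eqref{eq:gxi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:con}]
  Let $(u_h,\varphi_h)$ solve~\eqref{eq:disc:con} and put $g_h:=\gamma u_h$.
  The second line says that $u_h=\Ee_hg_h$. Testing the first line with $u_h\pm\psi_h$ and with discrete harmonic functions gives
  \begin{align}
    (\nabla\varphi_h,\nabla\psi_h)_\Omega&=(u_d-u_h,\psi_h)_\Omega,\label{eq:adj:h}\\
    (u_h-u_d,\Ee_h(v_h-g_h))_\Omega+\lambda\sprod{g_h}{v_h-g_h}&\ge0\label{eq:vi:h}
  \end{align}
  for all $\psi_h\in\Ss^1_0(\Tt_h)$ and $v_h\in\gamma\Ss^1_{\rm ad}(\Tt_h)$.
  Conversely, these relations imply~\eqref{eq:disc:con}, as one sees by splitting a test function into its discrete harmonic part and
  a part in $\Ss^1_0(\Tt_h)$. The coercive inequality~\eqref{eq:vi:h} determines $g_h$, and then~\eqref{eq:adj:h} determines $\varphi_h$.
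  This proves existence and uniqueness.

  For the error we argue as in~\cite{Falk}. Let $e:=I_hg-g_h$. By~\eqref{eq:F} and~\eqref{eq:xi},
  \begin{align*}
    (u-u_d,\Ee e)_\Omega+\lambda\sprod{g}{e}+\lambda(\xi,e)_\Gamma=0.
  \end{align*}
  Together with~\eqref{eq:vi:h} for $v_h=I_hg$, this gives
  \begin{align*}
    \lambda\norm{e}{H^{1/2}(\Gamma)}^2+\norm{\Ee_he}{L_2(\Omega)}^2
    &\le\lambda\sprod{I_hg}{e}+(\Ee_hI_hg-u_d,\Ee_he)_\Omega\\
    &=\lambda\sprod{I_hg-g}{e}+(\Ee_hI_hg-u,\Ee_he)_\Omega\\
    &\qquad+(u-u_d,\Ee_he-\Ee e)_\Omega-\lambda(\xi,e)_\Gamma.
  \end{align*}
  The function $\Ee_he-\Ee e$ lies in $H^1_0(\Omega)$, and its gradient is orthogonal to $\nabla\Ss^1_0(\Tt_h)$.
  The third term therefore equals $-(\nabla(\varphi-\psi_h),\nabla(\Ee_he-\Ee e))_\Omega$ for every $\psi_h\in\Ss^1_0(\Tt_h)$.
  Since $g_h\in V_{\rm ad}$, we have $(\xi,g_h-g)_\Gamma\le0$, that is, $-(\xi,e)_\Gamma\le(\xi,g-I_hg)_\Gamma$.
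  Lemma~\ref{lem:approx} and~\eqref{eq:Eh} now yield
  \begin{align*}
    \norm{e}{H^{1/2}(\Gamma)}^2\lesssim h^{1/2+\sigma}\Dd\,\norm{e}{H^{1/2}(\Gamma)}+h^{1+2\sigma}\Dd^2.
  \end{align*}
  Hence $\norm{e}{H^{1/2}(\Gamma)}\lesssim h^{1/2+\sigma}\Dd$.
  The bounds for the state and the control follow from $u-u_h=(u-\Ee_hI_hg)+\Ee_he$. Finally, \eqref{eq:adj:h} gives
  \begin{align*}
    \norm{\varphi-\varphi_h}{H^1(\Omega)}\lesssim\inf_{\psi_h\in\Ss^1_0(\Tt_h)}\norm{\varphi-\psi_h}{H^1(\Omega)}
    +\norm{u-u_h}{L_2(\Omega)},
  \end{align*}
  which bounds the error of the adjoint state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unc}]
  Now $\xi=0$ and $\Dd=\norm{u_d}{L_2(\Omega)}$. In view of Theorem~\ref{thm:con}, only the $L_2(\Omega)$ estimate remains. The form
  \begin{align*}
    \mathcal{B}(u,\varphi;v,\psi):=(u,v)_\Omega+\lambda\sprod{\gamma u}{\gamma v}
    +(\nabla\varphi,\nabla v)_\Omega+(\nabla u,\nabla\psi)_\Omega
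  \end{align*}
  is bounded and symmetric on $H^1(\Omega)\times H^1_0(\Omega)$.
  Writing $v=\Ee\gamma v+(v-\Ee\gamma v)$, we see that $\mathcal{B}(u,\varphi;v,\psi)=(u_d,v)_\Omega$ for all $(v,\psi)$.
  Thus~\eqref{eq:disc} is a conforming Galerkin method for this equation.
  Let $(u^*,\varphi^*)$ and $(u_h^*,\varphi_h^*)$ be the continuous and discrete solutions for the desired state $u-u_h$.
  Galerkin orthogonality and two applications of Theorem~\ref{thm:con} give
  \begin{align*}
    \norm{u-u_h}{L_2(\Omega)}^2=\mathcal{B}(u-u_h,\varphi-\varphi_h;u^*-u_h^*,\varphi^*-\varphi_h^*)
    \lesssim h^{1+2\sigma}\norm{u_d}{L_2(\Omega)}\norm{u-u_h}{L_2(\Omega)},
  \end{align*}
  which is the assertion.
\end{proof}

\section{Examples}\label{sec:ex}
We close with three examples which can be computed by hand.

\subsection{Example 1}
On the unit circle, $g(s)=\cos s$ gives $Lg=\pi\cos s$ and $Q=1/4$.
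The left-hand side of~\eqref{eq:pointwise} is $\pi^2\sin^2s+\pi^2\cos^2s+\pi^2=2\pi^2$.
The right-hand side is $2\pi\int_0^{2\pi}\sin^2\frac{s+t}2\,dt=2\pi^2$, in agreement with Theorem~\ref{thm:identity}.

\subsection{Example 2}
Theorem~\ref{thm:L} does not survive the passage to an equivalent norm.
Let $\Omega$ be the intersection of $(-1,1)^2$ with the sector $0<\vartheta<\omega$, where $\pi<\omega<2\pi$.
The function $v=r^{\pi/\omega}\cos(\pi\vartheta/\omega)$ is harmonic and belongs to $H^1(\Omega)$.
Its normal derivative vanishes on the two sides at the origin and is bounded on the others.
The Dirichlet-to-Neumann map thus sends $\gamma v$ to a bounded function.
However, $\gamma v=\pm r^{\pi/\omega}$ near the origin, so $\gamma v\notin W^{1,p}(\Gamma)$ for $p\ge\omega/(\omega-\pi)$.
This threshold tends to $2$ as $\omega\to2\pi$.
On the same polygons, $Lg\in L_\infty(\Gamma)$ implies $g\in W^{1,p}(\Gamma)$ for all $p<\infty$.

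\subsection{Example 3}
On a surface in $\R^3$, the kernel of the $H^{1/2}$ norm is $|x-y|^{-3}$.
Take the collinear points $-1,0,1$ and $g(x)=x$, and replace the exponent $2$ in the definition of $K$ by $\nu$.
Then $Q=2^{2-\nu}-1$, which is negative for $\nu>2$.
Lemma~\ref{lem:three} therefore fails for $\nu=3$, as does Melnikov's positivity for the Riesz kernels in higher dimensions~\cite{Far}.
We do not know whether $Lg\in L_2(\Gamma)$ implies $g\in H^1(\Gamma)$ for the corresponding operator on every Lipschitz surface.

\end{document}
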